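# Equity-efficiency location with the Gini coefficient: a quartic algorithm and a matching conditional lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

One facility is to be placed in a polygonal region so that its distances to $n$ residences are as equal as possible, subject to bounds on their mean. Distances are Euclidean, raised to a fixed rational power $q>0$. Suppose that the data have $O(L)$ binary digits, $L\ge\log_2 n$, and that the region consists of $O(n)$ triangles. For the Gini coefficient and for the sum of absolute differences, the problem is then solved globally in $n^4L^{O(1)}$ time, with additive tolerance $2^{-L}$ in the objective and in the bounds. Under the Strong Exponential Time Hypothesis the exponent 4 cannot be lowered for the Gini coefficient, whatever $q$, nor for the sum of absolute differences when $q<2$. This holds even with equal populations, a square region and no bound on the mean. Unconditionally, these hard objectives can have on the order of $n^4$ local minima. For the variance, $nL^{O(1)}$ time per triangle suffices.

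Subject classification: Facilities planning: continuous location, equity. Analysis of algorithms: computational complexity

## 1 Introduction

The choice of an inequality measure is a long-standing question in location analysis; see Erkut (1993) and Marsh and Schilling (1994) for the many candidates. The *Gini coefficient* has a special place among them, since it derives from the Lorenz curve and respects the Pigou-Dalton condition of transfers (Sen 1973). But a planner must also know whether a measure can be optimized over a continuous region, and traded off against efficiency.

Ohsawa, Ozaki and Plastria (2008) found a case in which geometry does this. They applied the numerator of the Gini coefficient, the *sum of absolute differences*, to *squared* Euclidean distances. The objective is then convex, and linear between the perpendicular bisectors of the $n$ residences. For a fixed region the exact trade-off curves follow in $O(n^5)$ time; see also Ohsawa et al. (2007). They left open how to treat the variance, the Gini coefficient itself, or distances that are not squared, since linearity is lost in each case.

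This study answers that question for any fixed rational power $q>0$ of the Euclidean distance. Solutions are computed to an additive tolerance $2^{-L}$, where $L$ also measures the length of the input numbers. The table gives the time needed to minimize each measure over a square, omitting factors polynomial in $L$. The last column assumes the Strong Exponential Time Hypothesis (SETH).

| Equity measure | Power | Time | Time $n^{4-\eta}$, $\eta>0$ |
|---|---|---|---|
| Gini coefficient | $q>0$ | $n^4$ | impossible |
| Sum of absolute differences | $0<q<2$ | $n^4$ | impossible |
| Sum of absolute differences | $q=2$ | $n$, by convexity | |
| Sum of absolute differences | $q>2$ | $n^4$ | left open |
| Variance | $q>0$ | $n$ | |

The main results are Propositions 4 and 8. They relate to earlier work as follows.

First, with ordinary Euclidean distances these problems have been treated by global optimization, mostly branch and bound. See Carrizosa (1999) and Drezner and Drezner (2007) for the variance, Drezner, Drezner and Guyse (2009) for the Gini coefficient, and Drezner and Nickel (2009) for ordered medians. Blanco et al. (2011) use semidefinite relaxations. We know of no bound for these methods that is polynomial in $n$ and $L$. The general scheme of Vigneron (2014) for sums of algebraic functions is polynomial in the reciprocal of the tolerance, hence exponential in $L$. Our algorithm combines the bisector tessellation of Ohsawa et al. with the square subdivision of the fast multipole method (Greengard and Rokhlin 1987).

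Second, efficiency is included. The same algorithm approximates the whole bicriteria plot, and handles bounds on the mean distance for both attractive and obnoxious facilities.

Third, under SETH no method is substantially faster in the worst case than inspecting every cell of the bisector tessellation. Squaring the distances and dropping the denominator are therefore both essential to the tractability of the earlier model: returning to ordinary distances, or restoring the denominator, turns a convex problem into one of quartic complexity. We know of no earlier superlinear lower bound for these location problems.

Finally, lower bounds for line arrangements have traditionally been quadratic and based on the 3SUM hypothesis (Gajentaan and Overmars 1995), which Alman and Vassilevska Williams (2026) refuted. Fischer (2026) rederives many of them from a hypothesis on arithmetic progressions. Bringmann et al. (2021) obtain a quartic bound under SETH for an unrelated problem of curve matching. Our reduction uses three known ideas: coding truth values by residues (Stockmeyer and Meyer 1973), letting pairs of geometric features produce sums of numbers (e.g. Künnemann and Nusser 2022), and the equal power sums of Prouhet (1851). Its central step is to cancel the curvature of the equity objective against its kinks, using residences of equal weight only.

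Section 2 introduces the objectives and approximates them by polynomials. Section 3 solves the bicriteria problems. Section 4 proves the lower bounds, and Section 5 discusses extensions and limits.

## 2 Single-Objective Problems

### 2.1 Equity and efficiency models

Let $\mathbf p_1,\dots,\mathbf p_n$, $n\ge3$, be distinct residences in the plane, with population shares $\omega_i>0$ summing to 1. The feasible region $\Omega$ is a union of $m$ nondegenerate closed triangles with disjoint interiors. It need not be convex. Fix a rational $q>0$, on which all constants may depend, and put $D_i(\mathbf x)\equiv\|\mathbf x-\mathbf p_i\|^q$. Efficiency is measured by

$$G(\mathbf x)\equiv\sum_i\omega_iD_i(\mathbf x).\tag{1}$$

The sum of absolute differences, the Gini coefficient and the variance are

$$F\equiv\sum_i\sum_j\omega_i\omega_j|D_i-D_j|,\qquad \Gamma\equiv\frac F{2G},\qquad V\equiv\sum_i\omega_iD_i^2-G^2.\tag{2}$$

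The perpendicular bisectors of all pairs of residences cut the plane into *faces*. Inside a face the sign $\sigma_{ij}$ of $D_i-D_j$ is constant, and on the closed face

$$F=\sum_i\sum_j\omega_i\omega_j\sigma_{ij}(D_i-D_j).\tag{3}$$

Even the minimizer of $G$ for $q=1$ cannot in general be expressed by radicals (Bajaj 1988), so we work to a tolerance and count bit operations. Let $L\ge\log_2\max\{n,m\}$ be an integer. All coordinates are multiples of $2^{-L}$ of absolute value at most $2^L$, and the populations are integers not exceeding $2^L$. The tolerance is $\varepsilon\equiv2^{-L}$.

For $q=2$, Ohsawa et al. (2008) show that $F$ is convex. A value and a subgradient cost one sort, so the ellipsoid method minimizes it over a triangle in $nL^{O(1)}$ time. The following localization result shows how differently the other objectives behave: between the bisectors they curve downwards on average.

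**Proposition 1** *Let $0<q\le2$, $\lambda\ge0$ and $(q,\lambda)\ne(2,0)$. Every local minimizer of $F-\lambda G$ interior to $\Omega$ lies on a bisector. For $0<q\le2$ the same holds for $\Gamma$.*

**Proof** Let $\mathbf x$ lie on no bisector, and write $d_i=\|\mathbf x-\mathbf p_i\|$. Suppose first that $q=2$ or that $\mathbf x$ is not a residence. The Laplacian of $D_i$ is $q^2d_i^{q-2}$. Hence that of $G$ is positive, and by (3) that of $F$ is

$$q^2\sum_i\sum_j\omega_i\omega_j\sigma_{ij}\left(d_i^{q-2}-d_j^{q-2}\right),$$

which is zero for $q=2$ and negative for $q<2$. So $F-\lambda G$ has negative Laplacian at $\mathbf x$, and no local minimum there.

If $q<2$ and $\mathbf x=\mathbf p_i$, then $D_i$ has a negative coefficient $c$ in $F-\lambda G$. The mean over a small circle of radius $r$ about $\mathbf x$, minus the value at $\mathbf x$, is $cr^q+O(r^2)<0$.

Finally, a local minimizer $\mathbf x$ of $\Gamma$ is one of $F-\lambda G$ for $\lambda=2\Gamma(\mathbf x)$, and this $\lambda$ is positive off the bisectors. ∎

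### 2.2 Approximation by polynomials

On the square $Q_0\equiv[-2^L,2^L]^2$ we have $D_i\le2^{O(L)}$ and $F\le2G$. Also $G\ge2^{-O(L)}$, because $\omega_i\ge2^{-2L}$ and every point is at distance at least $2^{-L-1}$ from $\mathbf p_1$ or $\mathbf p_2$. We may therefore fix $\delta=2^{-O(L)}$ so small that errors of at most $\delta$ in the $D_i$ cause errors of at most $\varepsilon/8$ in $G$, $F$, $\Gamma$ and $V$. This holds whether $F$ is evaluated by (2) or by (3) with the true signs.

Call a residence *near* a square if it lies in the concentric closed square of three times the side, and *far* otherwise. A residence far from a square is far from its four quarters.

**Algorithm 1**

**Step 1.** Starting from $Q_0$, cut into quarters every square that has a near residence and whose side $s$ satisfies $(3s)^q>\delta$. The uncut squares are the *leaves*.

**Step 2.** Whenever $\mathbf p_i$ is far from a square $Q$ but near its parent, compute a polynomial $\tilde D_i$ within $\delta$ of $D_i$ on $Q$, and use it on all leaves inside $Q$. On a leaf that $\mathbf p_i$ is near, use $\tilde D_i=0$.

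**Step 3.** Accumulate $\sum_i\omega_i\tilde D_i$ and $\sum_i\omega_i\tilde D_i^2$ from the root down to the leaves.

**Proposition 2** *Algorithm 1 runs in $nL^{O(1)}$ time and produces $O(nL)$ leaves. On each leaf, every $\tilde D_i$ is within $\delta$ of $D_i$, has degree $O(L)$, and has coefficients that are binary fractions of $O(L^2)$ digits.*

**Proof** There are $O(L)$ sizes of squares, and a residence is near at most 16 squares of each size. So there are $O(nL)$ squares, their lists of near residences have total length $O(nL)$, and Step 2 computes $O(nL)$ polynomials. If $\mathbf p_i$ is near a leaf of side $s$, then $D_i\le(3s)^q\le\delta$ on it.

Let $\mathbf p_i$ be far from a square $Q$ with centre $\mathbf c$ and side $s$. Then $\|\mathbf c-\mathbf p_i\|\ge3s/2$, while $\|\mathbf x-\mathbf c\|\le s/\sqrt2$ on $Q$. Hence the quadratic polynomial

$$\tau(\mathbf x)\equiv\frac{\|\mathbf x-\mathbf p_i\|^2}{2\|\mathbf c-\mathbf p_i\|^2}-1$$

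satisfies $|\tau|\le7/8$ on $Q$. Now $D_i=(2\|\mathbf c-\mathbf p_i\|^2)^{q/2}(1+\tau)^{q/2}$, so $O(L)$ terms of the binomial series give an error below $\delta/2$. The coefficients of the resulting polynomial, and its monomials on $Q_0$, are at most $2^{O(L^2)}$ in absolute value. Rounding the coefficients to $O(L^2)$ binary places adds at most $\delta/2$.

Step 3 takes $O(nL)$ operations on such polynomials. Coefficients stay short, since the $\omega_i$ have a common denominator of $O(L)$ digits. ∎

## 3 Biobjective Problems

### 3.1 Formulation

Let $E$ be one of $F,\Gamma,V$. For an attractive facility both $E$ and $G$ should be small. For an obnoxious one $E$ should be small and $G$ large. In both cases every Pareto-optimal site solves a problem

$$\min\{E(\mathbf x)\mid\mathbf x\in\Omega,\ g_1\le G(\mathbf x)\le g_2\}.\tag{4}$$

We take each bound to be infinite or a rational of $O(L)$ digits. An *$\varepsilon$-solution* is a rational point $\mathbf x\in\Omega$ such that $g_1-\varepsilon\le G(\mathbf x)\le g_2+\varepsilon$ and $E(\mathbf x)\le E(\mathbf y)+\varepsilon$ for every $\mathbf y$ feasible in (4). Following Ohsawa et al. (2008), the set $(E,G)(\Omega)$ of attainable pairs is the *bicriteria plot*. Put

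$$C_V\equiv mn,\qquad C_F\equiv C_\Gamma\equiv n^4+mn^3.$$

We use the following consequence of cylindrical algebraic decomposition (Basu et al. 2006, Chapter 11). Consider a fixed number of polynomial equations and inequalities, with rational coefficients, in a fixed number of real variables. One can eliminate variables, decide feasibility, and approximate a feasible point to a given number of digits, in time polynomial in the degrees and in the numbers of digits involved.

### 3.2 Constructing the bicriteria plot

**Algorithm 2**

**Step 1.** Run Algorithm 1. Intersect each leaf with each triangle of $\Omega$, keeping the *pieces* with nonempty interior.

**Step 2.** If $E=V$, form $\tilde G$ and $\tilde V$ on each piece from the two accumulated sums, and go to Step 4.

**Step 3.** Subdivide each piece by the bisectors. Visit its faces in depth-first order, maintaining the polynomial $\tilde F$ obtained by substituting the $\tilde D_i$ in (3). Put $\tilde G=\sum_i\omega_i\tilde D_i$ and $\tilde\Gamma=\tilde F/(2\tilde G)$.

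**Step 4.** Triangulate the resulting polygons. For each triangle $S$, describe $(\tilde E,\tilde G)(S)$ by polynomial inequalities.

**Proposition 3** *In $C_EL^{O(1)}$ time, Algorithm 2 divides $\Omega$ into triangles on which $|\tilde E-E|\le\varepsilon/8$ and $|\tilde G-G|\le\varepsilon/8$. The union of the sets found in Step 4 is within Hausdorff distance $\varepsilon$ of the bicriteria plot.*

**Proof** The error bounds follow from Proposition 2 and the choice of $\delta$, and they imply the last claim. There are $O(mnL)$ pieces. They are convex, have at most seven sides, and have disjoint interiors. Step 4 costs $L^{O(1)}$ per triangle, by eliminating $\mathbf x$. This settles $E=V$.

For Step 3, count each bisector once for every pair of residences that generates it. Let $\chi$ be the number of pairs of non-coincident bisectors crossing in the interior of a given piece. The sum of $\chi$ over all pieces is at most $n^4$. After coincident bisectors are merged, a plane sweep builds the subdivision of the piece in $(n^2+\chi)L^{O(1)}$ time (de Berg et al. 2008, Chapter 2). It yields $O(n^2+\chi)$ triangles, whose vertices have $O(L)$ digits.

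Forming $\tilde F$ on the first face costs $O(n^2)$ polynomial operations. Crossing an edge reverses $\sigma_{ij}$ exactly for the pairs whose bisector contains that edge, and each reversal costs $O(1)$ polynomial operations. A bisector has at most one more edge in the piece than it has crossings, and the traversal crosses each edge at most twice. So there are $O(n^2+\chi)$ reversals. Summing over the pieces gives the bound. ∎

### 3.3 Determination of the trade-off

It remains to optimize on each triangle.

**Proposition 4** *For any fixed rational $q>0$, one can find an $\varepsilon$-solution of (4), or correctly report that (4) is infeasible, in $(n^4+mn^3)L^{O(1)}$ time for $E=\Gamma$ or $E=F$, and in $mnL^{O(1)}$ time for $E=V$.*

**Proof** For each triangle $S$ of Proposition 3 consider the system

$$\mathbf x\in S,\qquad g_1-\varepsilon/8\le\tilde G(\mathbf x)\le g_2+\varepsilon/8.$$

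Every feasible point of (4) satisfies one of these systems, so if all are infeasible, so is (4).

Otherwise add the condition $\tilde E(\mathbf x)\le t$, which for $E=\Gamma$ reads $\tilde F\le2t\tilde G$. With $O(L)$ bisection steps on $t$ per triangle we find a point minimizing $\tilde E$, over all the systems, to within $\varepsilon/8$. Its value of $E$ exceeds that of any feasible point of (4) by at most $3\varepsilon/8$, and it violates the bounds on $G$ by at most $\varepsilon/4$.

Round its barycentric coordinates to $O(L)$ digits, keeping them nonnegative with sum 1, so that no $D_i$ changes by more than $\delta$. The result is an $\varepsilon$-solution. ∎

## 4 Lower Bounds

### 4.1 Formulation

SETH (Impagliazzo and Paturi 2001) asserts that for every $\eta>0$ there is a $w$ such that satisfiability of formulas in conjunctive normal form, with $\nu$ variables and at most $w$ literals per clause, cannot be decided in $O(2^{(1-\eta)\nu})$ time.

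We shall represent such a formula by about $2^{\nu/4}$ residences close to the unit circle. Near the centre, the relevant bisectors form a few families of almost parallel, almost equally spaced lines. The kinks along one family add up to a convex parabola plus a periodic ripple. Downward curvature of the kind seen in Proposition 1 is made to cancel the parabolas. Only the ripples remain, and their common troughs stand for truth assignments.

### 4.2 From clauses to ripples

A *test* is a triple $(a,b,Z)$, where $a,b$ are nonnegative integers, not both zero, and $Z\subseteq\mathbb Z$ is periodic with a given odd period $\Pi$. A point $\mathbf z\in\mathbb Z^2$ *passes* the test if $az_1+bz_2\notin Z$.

**Proposition 5** *Fix $w$ and let $\nu$ be large. From a formula as above one can compute in polynomial time an integer $N=2^{\nu/2+o(\nu)}$ and one test per clause, with $a,b,\Pi\le(4\nu)^w$, having the following properties. If the formula is satisfiable, some $\mathbf z\in\{0,\dots,N-1\}^2$ passes all tests. If it is not, no $\mathbf z\in\mathbb Z^2$ does.*

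**Proof** Put $\ell=\lceil\log_2\nu\rceil$, $\kappa=\lceil\nu/(2\ell)\rceil$ and $N=2^{\kappa(\ell+1)}$. Divide the variables into $\kappa$ left and $\kappa$ right groups of at most $\ell$ variables each. Give each group its own prime between $2^\ell$ and $2^{\ell+1}\le4\nu$. By the prime number theorem there are $(1+o(1))2^\ell/(\ell\ln2)>2\kappa$ such primes.

A point $\mathbf z\in\mathbb Z^2$ defines an assignment. A left group with prime $\pi$ reads its values from the last binary digits of $z_1\bmod\pi$, and a right group does the same with $z_2$. By the Chinese remainder theorem every assignment arises from a point of $\{0,\dots,N-1\}^2$.

For a clause, let $b$ be the product of the primes of the left groups that it meets, and $a$ the product for the right groups. These numbers are odd and coprime, and $\Pi\equiv ab\le(4\nu)^w$. The number $t=az_1+bz_2$ is congruent to $az_1$ modulo $b$, and to $bz_2$ modulo $a$. So $t\bmod\Pi$ determines $z_1\bmod b$ and $z_2\bmod a$, and hence the truth value of the clause. Let $Z$ consist of the $t$ that make it false. ∎

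Writing $\{t\}$ for the fractional part of $t$, define the ripple

$$\psi_Z(t)\equiv\{t\}(1-\{t\})+\sum_{l\in Z}\max\left\{0,\tfrac14-|t-l|\right\}.$$

It is nonnegative and vanishes exactly at the integers outside $Z$.

Let $W$ be an odd multiple of $\Pi$, and put $T=(W^2-1)/2$. For each integer $j$ with $|j|\le(W-1)/2$, put two copies of $Wj$ in a multiset $A$. For each such $j$ put in a multiset $B$ the numbers $j-\frac14$ and $j+\frac14$ if $j\in Z$, and two copies of $j$ otherwise. Both multisets have $2W$ elements and sum zero.

**Proposition 6** *For $|t|\le T$,*

$$\sum_{\alpha\in A}\sum_{\alpha'\in B}|t-\alpha-\alpha'|=4\left(T(T+1)+t^2+\psi_Z(t)\right).$$

**Proof** Each integer $l\in[-T,T]$ is uniquely $Wj'+j$ with $|j|,|j'|\le(W-1)/2$, and $l\in Z$ exactly when $j\in Z$. Since $|s-\frac14|+|s+\frac14|=2|s|+2\max\{0,\frac14-|s|\}$, the double sum equals

$$4\sum_{l=-T}^T|t-l|+4\sum_{l\in Z}\max\left\{0,\tfrac14-|t-l|\right\}.$$

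Terms with $|l|>T$ in the second sum vanish. The first sum equals $T(T+1)+t^2$ at the integers of $[-T,T]$ and is affine between them. It therefore equals $T(T+1)+t^2+\{t\}(1-\{t\})$. ∎

### 4.3 Placing the residences

In the rest of Section 4, either $E=F$ with $0<q<2$, or $E=2\Gamma=F/G$ with $q>0$.

Take a list of tests and positive integers $N$ and $H$, where $H$ bounds every $a$, $b$ and $\Pi$. Add one or more copies of the *axis test* $(1,0,\emptyset)$, with period 1, so that the number $K$ of tests exceeds a constant depending only on $q$. This constant is fixed in the proof of Proposition 7.

The residences will form $M\equiv1024K$ clusters, numbered $k=1,\dots,M$. Each test receives a *block* of $4^5=1024$ consecutive clusters. The *class* $\rho(j)$ of the cluster in position $j\in\{0,\dots,1023\}$ of its block is the sum of the base-4 digits of $j$, modulo 4. This is Prouhet's partition, which has the following property.

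**(P)** *A polynomial in $k$ of degree at most 4 has the same sum over each of the four classes of a block.*

Indeed, if $\zeta^4=1$ and $\zeta\ne1$, then $\sum_j\zeta^{\rho(j)}y^j=\prod_{s=0}^4\sum_{r=0}^3(\zeta y^{4^s})^r$ has a zero of order at least 5 at $y=1$. So $\sum_j\zeta^{\rho(j)}j^r=0$ for $0\le r\le4$, which gives (P).

Let cluster $k$ belong to the test $(a,b,Z)$ and have class $\rho$. Its *direction* $\mathbf e_k$ is the unit vector along $(a,b)$, turned through $\rho$ right angles. Put

$$(\mathbf v_k,Z_k)\equiv\begin{cases}((a,b),\,Z)&\text{if $\rho$ is odd,}\\((-b,a),\,\emptyset)&\text{if $\rho$ is even.}\end{cases}$$

Then $\mathbf v_k$ is orthogonal to $\mathbf e_k$. Each alternative occurs in half of every block, so

$$\sum_k\frac{\langle\mathbf v_k;\mathbf x\rangle^2}{\|\mathbf v_k\|^2}=\frac M2\|\mathbf x\|^2,\tag{5}$$

where $\langle\cdot\,;\cdot\rangle$ is the scalar product. The function that $E$ will imitate is

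$$\Psi(\mathbf z)\equiv\sum_k\frac{\psi_{Z_k}(\langle\mathbf v_k;\mathbf z\rangle)}{\|\mathbf v_k\|^2}.$$

It satisfies $0\le\Psi\le M$, and vanishes at the integer points that pass all tests. If $\mathbf z^0$ is an integer point nearest to $\mathbf z$, the axis test gives

$$\Psi(\mathbf z)\ge\tfrac12\|\mathbf z-\mathbf z^0\|_\infty.\tag{6}$$

Moreover,

$$\Psi(\mathbf z)\ge\frac1{32H^2}\quad\text{if $\mathbf z^0$ fails some test.}\tag{7}$$

When $\|\mathbf z-\mathbf z^0\|_\infty\ge1/(16H)$, this follows from (6). Otherwise $az_1+bz_2$ is within $1/8$ of $Z$ for the failed test, and one term of $\Psi$ is at least $(1/8)/(2H^2)$.

We now fix the sizes. Put $W_0\equiv\lceil\sqrt{32M^4NH}\rceil+H$. Let $W_k$ be the least odd multiple of the period of the test of cluster $k$ that is at least $W_0$. It is constant on each block and at most $3W_0$. Let $A_k,B_k,T_k$ be built from $W_k$ and $Z_k$ as in Section 4.2. Cluster $k$ will have $4W_k$ residences, all of weight $1/n$. Thus

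$$n=4\sum_kW_k=O\left(M^3\sqrt{NH}+MH\right),\tag{8}$$

and $M,H\le n$, $N\le n^2$. The share $\mu_k\equiv4W_k/n$ of a cluster lies between $1/(3M)$ and $3/M$. Consequently

$$U\equiv\sum_k\sum_l\mu_k\mu_l|k-l|$$

lies between $1/2$ and $M$.

Next we fix the scales. Let $\theta\equiv n^{-c_0}$, where $c_0$ is a large integer depending only on $q$, and put

$$h\equiv\frac\theta{8N},\qquad\gamma\equiv\begin{cases}q^2(2-q)\theta U/(2M)&\text{if }E=F,\\q^2\theta U/M&\text{if }E=2\Gamma,\end{cases}$$

$$\beta_k\equiv\frac{n^2\gamma h^2}{16q\|\mathbf v_k\|^2},\qquad\varepsilon_0\equiv\frac{\gamma h^2}{400H^2}.$$

Cluster $k$ is centred at $\mathbf s_k\equiv(1+k\theta)\mathbf e_k$. Its residences are

$$\mathbf s_k+\beta_k\left(\frac{\mathbf v_k}h+2\alpha\,\mathbf e_k\right)\ \ (\alpha\in A_k),\qquad\mathbf s_k-\beta_k\left(\frac{\mathbf v_k}h+2\alpha\,\mathbf e_k\right)\ \ (\alpha\in B_k).\tag{9}$$

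Finally, move each residence by at most $\theta^4$ onto a binary grid of mesh between $\theta^4/(8n)$ and $\theta^4/(4n)$. Give the $i$th residence a first grid coordinate congruent to $i$ modulo $n$. The residences are then distinct, with coordinates of $O(\log n)$ digits.

**Proposition 7** *If $K$ and $c_0$ exceed suitable constants depending only on $q$, there is a number $E_0$ such that*

*(a) $E(\mathbf x)\ge E_0+\gamma h^2\Psi(\mathbf x/h)-\varepsilon_0$ for $\|\mathbf x\|\le M^4\theta$;*

*(b) $E(\mathbf x)\le E_0+\gamma h^2\Psi(\mathbf x/h)+\varepsilon_0$ for $\|\mathbf x\|\le\theta/4$;*

*(c) $E(\mathbf x)\ge E_0+100\varepsilon_0$ for $M^4\theta\le\|\mathbf x\|\le2$.*

*If $E=F$ and $1\le q<2$, then (c) holds for all $\|\mathbf x\|\ge M^4\theta$.*

**Proof** Regard $\theta$ as a free parameter, noting that $n$ does not depend on it. Write $O^*(\theta^j)$ for a quantity of absolute value at most $n^c\theta^j$ whenever $\theta\le n^{-c}$ and $\|\mathbf x\|\le M^4\theta$, where $c$ depends only on $q$. Then $\gamma$ and $h$ are $O^*(\theta)$, $\beta_k=O^*(\theta^3)$, and every residence is within $O^*(\theta^2)$ of its cluster centre. Also $\varepsilon_0\ge n^{-O(1)}\theta^3$. So any given $O^*(\theta^4)$ term is below $\varepsilon_0$ once $c_0$ is large.

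*Single residences.* Let $\|\mathbf x\|\le M^4\theta$ and $t_k\equiv\langle\mathbf v_k;\mathbf x\rangle/h$. Then $|t_k|\le8\sqrt2M^4NH\le T_k$. Since $\mathbf v_k$ is orthogonal to $\mathbf s_k$, a residence $\mathbf p$ from (9) satisfies, with the corresponding sign,

$$\|\mathbf p-\mathbf x\|^2=\|\mathbf s_k-\mathbf x\|^2\pm2\beta_k(2\alpha-t_k)+O^*(\theta^4).$$

The first term on the right is $1+O^*(\theta)$ and the second is $O^*(\theta^3)$. Therefore

$$\|\mathbf p-\mathbf x\|^q=\|\mathbf s_k-\mathbf x\|^q\pm q\beta_k(2\alpha-t_k)+O^*(\theta^4).\tag{10}$$

As $A_k$ and $B_k$ have equal size and sum zero, the mean of (10) over the cluster is

$$\bar D_k(\mathbf x)=\|\mathbf s_k-\mathbf x\|^q+O^*(\theta^4).\tag{11}$$

*Pairs within a cluster.* Up to $O^*(\theta^4)$, the values (10) of two residences with the same sign differ by a constant of size $O^*(\theta^3)$. With opposite signs they differ by $2q\beta_k|t_k-\alpha-\alpha'|$. Each pair is counted twice in $F$, with weight $1/n^2$. By Proposition 6, the pairs with opposite signs contribute

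$$\frac{16q\beta_k}{n^2}\left(T_k(T_k+1)+t_k^2+\psi_{Z_k}(t_k)\right)+O^*(\theta^4).$$

The factor in front is $\gamma h^2/\|\mathbf v_k\|^2$. By (5), all pairs within clusters together contribute

$$F_{\rm in}(\mathbf x)=F_1+\frac{\gamma M}2\|\mathbf x\|^2+\gamma h^2\Psi(\mathbf x/h)+O^*(\theta^4),\tag{12}$$

where $F_1=O^*(\theta^3)$ does not depend on $\mathbf x$.

*Pairs from different clusters.* These contribute at least

$$2\sum_{k<l}\mu_k\mu_l(\bar D_l-\bar D_k)=\sum_ku_k\bar D_k,\qquad u_k\equiv2\mu_k\Big(\sum_{l<k}\mu_l-\sum_{l>k}\mu_l\Big).$$

If $\|\mathbf x\|\le\theta/4$, all distances to cluster $k$ are within $\theta/3$ of $1+k\theta$. The clusters are then ranked by their indices, and the contribution equals this expression. Thus $\hat F\equiv F_{\rm in}+\sum_ku_k\bar D_k$ satisfies $F\ge\hat F$, with equality for $\|\mathbf x\|\le\theta/4$. Note that $\sum_ku_k=0$ and $\sum_kku_k=U$. On each block, $\mu_k$ is constant and $u_k$ is an affine function of $k$.

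*Averaging over directions.* For a unit vector $\mathbf e$, let $P_{\mathbf e}(r,\mathbf x)$ be the Taylor polynomial of total degree 3 of $\|(1+r)\mathbf e-\mathbf x\|^q$ at $r=0$, $\mathbf x=\mathbf 0$. By (11), $\bar D_k=P_{\mathbf e_k}(k\theta,\mathbf x)+O^*(\theta^4)$.

For fixed $\mathbf e$ and $\mathbf x$, both $u_kP_{\mathbf e}(k\theta,\mathbf x)$ and $\mu_kP_{\mathbf e}(k\theta,\mathbf x)$ are polynomials in $k$ of degree at most 4 on a block. By (P), in the sums with weights $u_k$ or $\mu_k$ we may replace $P_{\mathbf e_k}$ by its average $\bar P$ over the four directions of the block.

This average is unchanged when $\mathbf x$ is turned through a right angle. So it has no terms of odd degree in $\mathbf x$, and its part of degree two in $\mathbf x$ is a multiple of $\|\mathbf x\|^2$. The Laplacian of $\|(1+r)\mathbf e-\mathbf x\|^q$ at $\mathbf x=\mathbf 0$ is $q^2(1+r)^{q-2}$. Hence

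$$\bar P(r,\mathbf x)=P_0(r)+\frac{q^2}4\bigl(1+(q-2)r\bigr)\|\mathbf x\|^2,$$

where $P_0$ is the cubic Taylor polynomial of $(1+r)^q$. Combining this with (12) and $G=\sum_k\mu_k\bar D_k$, we find

$$\hat F=F_0+\Lambda\|\mathbf x\|^2+\gamma h^2\Psi(\mathbf x/h)+O^*(\theta^4),\qquad G=G_0+\frac{q^2}4\|\mathbf x\|^2+O^*(\theta^3).\tag{13}$$

Here $F_0=q\theta U+O^*(\theta^2)$ and $G_0=1+O^*(\theta)$ do not depend on $\mathbf x$, and

$$\Lambda=\frac{q^2(q-2)}4\theta U+\frac{\gamma M}2.$$

*Cancellation.* If $E=F$, the choice of $\gamma$ gives $\Lambda=0$. Then (a) and (b) hold with $E_0\equiv F_0$.

If $E=2\Gamma$, it gives $\Lambda=q^3\theta U/4$. Put $E_0\equiv F_0/G_0=q\theta U+O^*(\theta^2)$. Then $\Lambda-q^2E_0/4=O^*(\theta^2)$, and (13) yields

$$\hat F-E_0G=\gamma h^2\Psi(\mathbf x/h)+O^*(\theta^4).$$

Dividing by $G=1+O^*(\theta)$ proves (a) and (b) again. In both cases $E_0+100\varepsilon_0\le2qM\theta$ for large $c_0$.

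*Distant sites.* We may assume $M^4\theta\le1/10$. Let $\|\mathbf x\|\ge M^4\theta$. One of the four axis directions $\mathbf e$ has $\langle\mathbf e;\mathbf x\rangle\ge\|\mathbf x\|/\sqrt2$, and then

$$\|\mathbf x+\mathbf e\|-\|\mathbf x-\mathbf e\|=\frac{4\langle\mathbf e;\mathbf x\rangle}{\|\mathbf x+\mathbf e\|+\|\mathbf x-\mathbf e\|}\ge\frac{\sqrt2\,\|\mathbf x\|}{1+\|\mathbf x\|}\ge\frac54M^4\theta.$$

The axis test supplies one cluster within $2M\theta$ of $-\mathbf e$ and another within $2M\theta$ of $\mathbf e$. Every distance from $\mathbf x$ to the first is at least $1/2$, and exceeds every distance to the second by at least $M^4\theta$.

If $\|\mathbf x\|\le2$, all distances are at most 4. The derivative of $y^q$ on $[1/4,4]$ is at least some $c_1>0$. Hence

$$F(\mathbf x)\ge\frac{2c_1M^4\theta}{(3M)^2},\qquad G(\mathbf x)\le4^q.$$

So $E(\mathbf x)\ge c_2M^2\theta$, with $c_2>0$ depending only on $q$. Requiring $M=1024K\ge2q/c_2$ gives (c). For $q\ge1$ the derivative is bounded below on all of $[1/4,\infty)$, so the estimate for $F$ does not need $\|\mathbf x\|\le2$. ∎

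### 4.4 Optimality of the exponent

The construction can now be applied to the tests of Proposition 5.

**Proposition 8** *Assume SETH. Consider the Gini coefficient $\Gamma$ for a fixed rational $q>0$, or the sum of absolute differences $F$ for a fixed rational $0<q<2$. For no $\eta>0$ can this objective be minimized to within $2^{-L}$ in $n^{4-\eta}L^{O(1)}$ time. This holds even if all populations are equal, $L=O(\log n)$, and $\Omega$ is the square $[-1,1]^2$. It also holds if $\Omega$ is the convex hull of the residences or, for $F$ with $1\le q<2$, the whole plane.*

**Proof** Suppose that such an algorithm exists, with $\eta<1$. Fix $w$, and take a formula with $\nu$ variables and no repeated clauses. Apply Proposition 5 and then Section 4.3, with $H=(4\nu)^w$. Both $M$ and $H$ are polynomial in $\nu$, so (8) gives $n\le2^{\nu/4+o(\nu)}$. The residences can be written down in $n\nu^{O(1)}$ time. Choose $L=O(\log n)$ large enough for the coordinates and for $2^{-L}\le\varepsilon_0/2$.

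Each of the stated regions contains the disc $\|\mathbf x\|\le1/2$. For the convex hull this is because there are residences within $2M\theta$ of each of $(\pm1,0)$ and $(0,\pm1)$. The square and the hull lie in the disc $\|\mathbf x\|\le2$. So Proposition 7 covers every feasible site.

Run the algorithm, round its output $\mathbf x$ to a nearest point $h\mathbf z^0$ with $\mathbf z^0\in\mathbb Z^2$, and answer "satisfiable" if $\mathbf z^0$ passes all tests. By Proposition 5 a positive answer is always correct.

Conversely, let the formula be satisfiable. Then $\Psi(\mathbf z)=0$ for some $\mathbf z\in\{0,\dots,N-1\}^2$, and $\|h\mathbf z\|\le\theta/4$. By (b) the minimum of $E$ is at most $E_0+\varepsilon_0$, so $E(\mathbf x)\le E_0+2\varepsilon_0$. By (c) we have $\|\mathbf x\|\le M^4\theta$, and then (a) gives

$$\Psi(\mathbf x/h)\le\frac3{400H^2}<\frac1{32H^2}.$$

By (7), $\mathbf z^0$ passes all tests.

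Satisfiability is thus decided in $2^{(1-\eta/4)\nu+o(\nu)}$ time for every fixed $w$, contrary to SETH. ∎

Problem (4) includes the case without bounds on $G$. So for these objectives the exponent 4 in Proposition 4 is optimal under SETH. The construction also has an unconditional consequence.

**Proposition 9** *For each objective in Proposition 8 there are a constant $c>0$ and arbitrarily large sets of $n$ equally populated residences for which some sublevel set in $[-1,1]^2$ has at least $cn^4$ connected components. In particular there are at least $cn^4$ local minimizers.*

**Proof** Use only a constant number of axis tests, with $H=1$ and $N$ arbitrary. Then $n=O(\sqrt N)$. Consider the $N^2$ squares of side $h$ centred at the points $h\mathbf z$, $\mathbf z\in\{0,\dots,N-1\}^2$. They have disjoint interiors and lie in the disc $\|\mathbf x\|\le\theta/4$. At each centre $E\le E_0+\varepsilon_0$, by (b). On each boundary $\Psi(\mathbf x/h)\ge1/4$ by (6), so $E\ge E_0+99\varepsilon_0$ by (a). The interior of each square therefore contains a local minimizer and a component of $\{E\le E_0+\varepsilon_0\}$. ∎

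## 5 Concluding remarks

For powers of the Euclidean distance, the Gini coefficient, its numerator and the variance can all be traded off against efficiency in time polynomial in the size of the data and the number of correct digits. The variance needs only near-linear time on a fixed region. Under SETH, the Gini coefficient needs essentially quartic time, and so does its numerator for ordinary distances.

The results extend to ordered median objectives $\sum_r\lambda_rD_{(r)}$, where $D_{(r)}$ is the $r$th smallest of the $D_i$ and the $\lambda_r$ are integers of $O(L)$ digits with arbitrary signs. On a face, residence $i$ has rank $1+\#\{j\mid\sigma_{ij}=1\}$. A sign reversal changes two of these counts, hence two terms of the objective. So Propositions 3 and 4 hold, with a smaller $\delta$ and the same time bound as for $F$. For equal populations, $n^2F$ is the ordered median with $\lambda_r=2(2r-1-n)$. Under SETH, the exponent 4 is therefore also optimal for this class when $0<q<2$.

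The bounds concern the worst case at high accuracy. The hard instances are artificial and require a tolerance that is an inverse power of $n$, so they do not conflict with good performance of branch and bound on ordinary data. Nor have we tried to make the power of $L$ small enough for practical use.

Three questions remain open here: the true exponent for $F$ when $q>2$, the corresponding bounds for other norms, and the location of several facilities.
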